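# Generated but Not Selected: A Sharp Waiting-Time Law for Thompson Sampling over a Growing Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

In generate-and-select optimization, a language model proposes $r$ candidates per round, and a surrogate chooses $q<r$ of the accumulated proposals for evaluation. The unevaluated candidates form a backlog that grows linearly. We ask how long Thompson sampling can take to evaluate an acceptable candidate once the backlog contains one. For a correctly specified Gaussian process prior and exact evaluations, the worst-case probability of waiting more than $T$ rounds is $\Theta(T^{-4q/(r-q)})$. The upper bound holds for every kernel and involves no information gain. The lower bound holds even when a candidate known to be acceptable is available from the first round. Consequently, the expected wait is bounded over all instances if and only if $r<5q$. The factor 4 comes from the Gaussian form of the posterior: for $q=1$ and general posteriors, the sharp exponent is $1/(r-1)$. We also show that long waits occur with a generator that ignores its context, and that observation noise slows the worst-case decay to $1/\log T$.

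## 1. Introduction

Large language models (LLMs) are increasingly used to supply candidates for Bayesian optimization. In the generate-and-select (GaS) framework of Sharma, Frazier and Astudillo (2026), each round adds $r$ proposals to a cumulative pool. An acquisition rule, such as batch Thompson sampling (qTS), then evaluates $q$ members of the pool.

Their analysis separates discovering a good candidate from selecting it. A larger $r$ can speed up discovery, and it does not appear in their selection bound beyond logarithmic factors. That bound depends on the information gain of everything the generator can produce, so it is uninformative when the gain is comparable to the number of evaluations. At the other extreme, Thompson sampling is known to fail on infinitely many independent arms (Russo and Van Roy, 2022). A pool that outgrows the evaluations by a fixed ratio lies between these cases. Appendix A discusses related work.

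We study this regime through one question: *once an acceptable candidate has been generated, how long can it take before one is evaluated?*

The answer is a power law whose exponent depends only on the ratio $r/q$.

**Contributions.**

- We determine the worst-case tail of the waiting time, up to constant factors, for all $r>q$ and all Gaussian process priors. This identifies $r/q=5$ as a critical ratio (Section 3.2).
- We show that long waits can be typical. The worst-case median is $2^{(1/4+o(1))r}$ for $q=1$, and above the critical ratio, $L$ successive improvements can take $L^{(r-q)/(4q)}$ rounds (Section 3.2).
- We examine the roles of the kernel, the Gaussian posterior, the generator's adaptivity and exact evaluation (Section 3.3).

## 2. Problem setting

**Objective.** The domain $\mathcal X$ is finite. Given any task-side information and warm-start data, $f:\mathcal X\to\mathbb R$ is a Gaussian process with arbitrary mean and arbitrary, possibly singular, covariance. Evaluations are exact. For a fixed level $\ell$, a point is *acceptable* if $f(x)\ge\ell$.

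**Generator.** Fix integers $r>q\ge1$. In round $t$ the generator adds at most $r$ points to the pool $\mathcal X_t$. They may depend on the entire observed history and on independent randomness, but not otherwise on $f$. Let $\mathcal F_t$ be the history just before selection in round $t$. The posterior given $\mathcal F_t$ is Gaussian. We call such a prior, level and generator a *Gaussian instance*.

**Acquisition rule.** The *backlog* $U_t$ is the set of unevaluated points of $\mathcal X_t$. The rule qTS draws $q$ independent posterior samples. Each sample in turn picks its maximizer among the points of $U_t$ not yet picked, if any remain, with ties broken in a fixed order. This is the batch rule of Sharma et al. (2026), except that evaluations are never repeated. It does not use $\ell$. By induction,
$$|U_t|\le N_t:=(r-q)t+q .$$

**Key problem.** The *discovery time* $\tau$ is the first round in which the pool contains an acceptable point. The *solution time* $S$ is the first round in which an acceptable point is evaluated. We want to control $S$ in terms of $\tau$.

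## 3. Results

### 3.1. Overview

Thompson sampling picks a point with the probability that it is the best one. It therefore passes over a certainly acceptable point whenever some long shot has a higher sampled value. A large backlog of long shots can almost always supply such a value, although each long shot rarely succeeds when evaluated.

With $N$ Gaussian candidates, at least one of them acceptable, this effect can lower the success probability of a pick to about $4/N$, and no further. Each round makes $q$ picks from about $(r-q)t$ candidates, which leads to the exponent
$$\alpha:=\frac{4q}{r-q}.$$

### 3.2. Main results

**Theorem 1 (Waiting-time law).** *There are constants $c,C>0$, depending only on $q$ and $r$, such that the following hold for all $T\ge1$.*

*(a) Every Gaussian instance satisfies*
$$\mathbb P(S>T)\le C\,\mathbb E[\tau^{1+\alpha}]\,T^{-\alpha}.$$

*(b) There is a Gaussian instance with independent values, whose first pool contains a point known to be acceptable, such that*
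$$\mathbb P(S>t)\ge c\,t^{-\alpha}\qquad\text{for all }1\le t\le T.$$

The moment in (a) is finite whenever $\tau$ has a geometric tail, as in the discovery analysis of Sharma et al. Their Semantle parameters, $q=10$ and $r=30$, give $\alpha=2$.

**Corollary 2.** *Let suprema range over Gaussian instances with $\tau=1$ almost surely.*

*(a) (Critical ratio.) $\sup\mathbb E[S]<\infty$ if and only if $r<5q$.*

*(b) (Large generation budgets.) For $q=1$ and $u>0$,*
$$\lim_{r\to\infty}\ \sup\mathbb P(S>e^{ur})=e^{-4u}.$$
*In particular, the worst-case median of $S$ is $2^{(1/4+o(1))r}$.*

*(c) (Successive improvements.) Let $r>5q$. For every $L$ there is a Gaussian instance with levels $1,\dots,L$ whose backlog always contains a point known to attain the next level. Maximizing the posterior mean attains level $L$ within $L$ rounds. With probability at least $1/2$, qTS needs more than $c_{q,r}L^{(r-q)/(4q)}$ rounds.*

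These delays are caused by the acquisition rule. Giving one slot per round to the oldest point in the backlog would guarantee $S\le\tau+N_\tau\le(r+1)\tau$.

### 3.3. Effect of the assumptions

**Kernel.** The lower bound also holds for standard stationary kernels.

**Proposition 3.** *Fix a Matérn-5/2 or squared exponential kernel and a zero prior mean. For every $T$ there are a dimension, two unacceptable warm-start observations, a level and a generator such that $\mathbb P(\tau=1,\ S>T)\ge c_{q,r}T^{-\alpha}$.*

**Gaussian posterior.** Exact posterior sampling alone gives an exponent four times smaller.

**Theorem 4.** *Let $q=1$ and $\tau=1$. Allow any prior and a generator that may depend on $f$, and let Thompson sampling use the exact posterior given $\mathcal F_t$. Then*
$$\mathbb P(S>T)\le C_rT^{-1/(r-1)}.$$
*For every $\gamma>1/(r-1)$ and every $T$, some such instance, with $\ell=1$ and values in $\{0\}\cup[1,2]$, has $\mathbb P(S>T)\ge c_{r,\gamma}T^{-\gamma}$.*

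**Adaptivity and margin.** The generator in Theorem 1(b) replaces the candidates that were evaluated, and some failed evaluations miss $\ell$ only narrowly. We next use a fixed proposal distribution and a prescribed margin $\Delta$.

**Theorem 5.** *Let $q=1$ and let all prior variances be at most one. There are absolute constants $c,C,r_0>0$ such that the following hold.*

*(a) Suppose $r\ge r_0$ and $\exp(-r^{1/8})\le\Delta\le c$. There is a Gaussian instance with i.i.d. proposals, each of which has known value $\ell+\Delta$ with probability $1/2$, such that*
$$\mathbb P\big(S>r^{c\log(1/\Delta)}\big)\ge 1/2 .$$

*(b) Suppose $0<\Delta\le1$ and the first pool of a Gaussian instance almost surely contains a value of at least $\ell+\Delta$. Then $\mathbb P(S>T)\le1/2$ for $T\ge r^{C\log(r)/\Delta^2}$.*

In (a), evaluating one fresh proposal at random in each round succeeds after at most two rounds on average. The bounds in (a) and (b) do not match.

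**Exact evaluation.** With noise, the selector may not notice that its picks are failing.

**Proposition 6.** *Let $q=1$ and add independent Gaussian observation noise of fixed positive variance, with $S$ still defined by the values of $f$. For $T\ge e^r$, the supremum of $\mathbb P(S>T)$ over Gaussian instances with $\tau=1$ is $\Theta(r/\log T)$.*

## 4. Conclusion

Generating more candidates than can be evaluated has a cost under Thompson sampling, even when the prior is correct. For Gaussian surrogates with exact evaluations, the worst-case waiting time has tail exponent $4q/(r-q)$. Its mean is uniformly bounded exactly when fewer than five candidates are generated per evaluation.

These are worst-case results with fixed hyperparameters, and the hard instances use candidates with very different variances. They do not predict performance on a particular benchmark. Closing the gap in Theorem 5 and finding the corresponding law for expected improvement remain open.

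## A. Related work

### A.1. Selection from changing candidate sets

Sharma et al. (2026) extend the analysis of Russo and Van Roy (2014) to cumulative pools. For $q=1$ and noisy evaluations, they bound the selection regret by $\widetilde O(\sqrt{T\Gamma_T})$, where $\Gamma_T$ is the information gain. Their batch rule follows Kandasamy et al. (2018). Ghalme et al. (2021) and Zheng et al. (2026) study regret with arriving arms under conditions on the arrivals. Jin (2026) studies linear bandits with adaptive action sets. Our bound concerns a hitting time, permits linear growth of the pool, and does not depend on dimension or kernel.

### A.2. Limitations of Thompson sampling

The observation that pursuing the best arm can delay finding a good one is due to Russo and Van Roy (2022). Bayati et al. (2020) show the value of subsampling when there are many arms. On fixed domains, Takeno and Iwazaki (2026) exhibit polynomial regret tails for Gaussian process Thompson sampling, and Wang et al. (2026) show that sampled overshoots cause a logarithmic loss in simple regret. We quantify over-exploration in terms of the growth rate of the pool. We know of no earlier result giving its exponent or critical ratio. The elementary upper bounds in Theorem 4 and Proposition 6 use probability matching and Cauchy–Schwarz, as in Russo and Van Roy (2016).

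### A.3. Gaussian orthant inequalities

Šidák's (1967) inequality concerns two-sided events and loses a factor of two in the exponent when applied to one-sided exceedances. The sharp constant requires the one-sided bound of Appendix B. We do not claim that bound as new. It is implicit in the tilting argument of Mulgund (2026, Section 5), which builds on a centered product inequality of Milman, Nakamura and Tsuji. We give a short direct proof using the same auxiliary functions.

## B. A Gaussian orthant inequality

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Lemma 7.** *There is an absolute constant $\delta_0>0$ with the following property. Let $Z$ be a centered Gaussian vector with unit variances, and suppose $g_i:=\bar\Phi(z_i)\le\delta\le\delta_0$ for all $i$. Then*
$$\mathbb P(Z_i\le z_i\text{ for all }i)\ge\exp\Big(-(1+\sqrt\delta)\sum_i g_i\Big).$$

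*Proof.* Define
$$\rho(s)=\frac{\varphi(s)}{\Phi(s)},\qquad H(s)=s+\rho(s),\qquad J(s)=\log\Phi(s)+\frac{\rho(s)^2}{2}.$$
The derivative $H'(s)$ is the variance of a standard normal truncated above at $s$, and $J'=\rho H'$. Together with the usual Mills ratio bounds, this shows that $H$ increases from $0$ to $\infty$ and $J$ increases from $-\infty$ to $0$.

Write $F(z)=\mathbb P(Z\le z)$, and apply $H$ coordinatewise. We claim that
$$D(s):=\log F(H(s))-\sum_iJ(s_i)\ge0\quad\text{for all }s. \tag{1}$$
By approximation, assume that the covariance $\Sigma$ is positive definite. The function $D$ is continuous on $(-\infty,\infty]^n$. Since $F(H(s))\ge F(0)>0$, it tends to $\infty$ when any coordinate tends to $-\infty$. It therefore attains its minimum.

Suppose the minimum is negative. Delete the coordinates at which the minimizer is infinite. At least one coordinate remains. With $z=H(s)$, stationarity gives
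$$\partial_i\log F(z)=\rho(s_i)=:a_i>0 .$$
The left side equals $p_i(z_i)$, where $p_i$ is the density of $Z_i$ given $Z\le z$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p_i/\varphi$ is log-concave on $(-\infty,z_i]$.

Let $\bar p_i$ be the density of $\mathcal N(a_i,1)$ conditioned to lie below $z_i$. Since $z_i-a_i=s_i$, it has mean zero and $\bar p_i(z_i)=a_i$. The ratio $p_i/\bar p_i$ is log-concave and equals one at $z_i$. Hence $p_i-\bar p_i$ changes sign at most once, from negative to positive, and $\mathbb E[Z_i\mid Z\le z]\ge0$.

Gaussian integration by parts gives $\mathbb E[Z\mid Z\le z]=-\Sigma\nabla\log F(z)=-\Sigma a$. Taking the inner product with $a$ yields $0\le-a^\top\Sigma a<0$. This contradiction proves (1).

Now write the given thresholds as $z_i=H(s_i)$. By (1), $F(z)\ge\prod_i\Phi(s_i)$. As $g_i\to0$,
$$\bar\Phi(s_i)-g_i\le\rho(s_i)\varphi(s_i)=g_i^{2-o(1)}.$$
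Thus $-\log\Phi(s_i)\le(1+\sqrt{g_i})g_i$ whenever $g_i$ is small enough. ∎

## C. Waiting-time analysis

We first bound the success probability of a single round, and then construct a backlog that attains the bound.

### C.1. Bounding the success probability of a round

**Lemma 8.** *Let $f$ be a Gaussian vector on a nonempty set of at most $N$ points, and let $v=\mathbb P(\max f<\ell)$. Let $x_1,\dots,x_q$ be drawn from the law $w$ of its maximizer, independently of each other and of $f$. Then*
$$\mathbb P\big(\max_j f(x_j)\ge\ell\big)\ge\frac{4q}{N}-C_qN^{-1-1/500}-v .$$

*Proof.* By enlarging $C_q$, we may assume that $N$ is large in terms of $q$. Set
$$g_x=\mathbb P(f(x)\ge\ell),\qquad\delta=N^{-1/2},\qquad h=\sum_xw_x\min(g_x,\delta).$$

*Step 1: a single pick.* Let
$$A(y)=(1+\sqrt\delta)\sum_{x:\,g_x\le y}g_x,\qquad N'=(1+\sqrt\delta)N.$$
If some point is acceptable but no point with $g_x\le y$ is, then the maximizer has $g_x>y$. For $y\le\delta$, Lemma 7 therefore gives $w\{x:g_x>y\}\ge e^{-A(y)}-v$. Integrating,
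$$h\ge\int_0^\delta e^{-A(y)}\,dy-\delta v .$$
Also, $\int_g^\infty gy^{-2}\,dy=1$ for $g>0$, so $\int_0^\infty A(y)y^{-2}\,dy\le N'$.

Put $y_0=2/N'$ and $\theta(y)=\min(1,y_0^2/y^2)$. By convexity,
$$e^{-A}\ge\theta(1-\log\theta)-\theta A .$$
The two terms satisfy
$$\int_0^\delta\theta(1-\log\theta)\,dy=4y_0-\frac{y_0^2}{\delta}\Big(3+2\log\frac{\delta}{y_0}\Big),\qquad\int_0^\delta\theta A\,dy\le y_0^2N'=2y_0 .$$
Since $2y_0=4/N'$, we obtain
$$h\ge\frac4N-CN^{-5/4}-\delta v. \tag{2}$$

*Step 2: overlap between picks.* If $h\ge4q/N$, the first pick alone proves the lemma. Assume $h<4q/N$.

Call $x$ *heavy* if $g_x>\delta$, and *light* if $0<g_x\le\delta$. Let $E_x$ be the event $\{f(x)\ge\ell\}$, thinned by an independent coin for heavy $x$ so that $\mathbb P(E_x)=\min(g_x,\delta)$. Bonferroni's inequality gives
$$\mathbb P\big(\max_jf(x_j)\ge\ell\big)\ge qh-q^2Q,\qquad Q:=\sum_{x,y}w_xw_y\,\mathbb P(E_x\cap E_y). \tag{3}$$
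Heavy points have total weight at most $h/\delta\le4q\delta$. Pairs containing one therefore contribute at most $8q\delta h$ to $Q$.

For light $x$, write $E_x=\{Z_x\ge z_x\}$ with $Z_x$ standard normal. Then $z_x\ge z_0:=\bar\Phi^{-1}(\delta)$, and $z_0^2\ge0.9\log N$. Call two light points *close* if their correlation is at least $0.99$. Each light point is close to itself.

Fix a light $x$. For $y$ close to $x$, write $Z_y=c_yZ_x+W_y$, where $0\le c_y\le1$ and $\operatorname{Var}W_y\le1/50$. If $y$ is acceptable, then $Z_x\ge z_0/2$ or $W_y\ge z_0/2$. The maximizer is acceptable except with probability $v$, so
$$w\{y:y\text{ is close to }x\}\le v+e^{-z_0^2/8}+Ne^{-50z_0^2/8}\le v+2N^{-1/10}.$$
Close pairs thus contribute at most $h(v+2N^{-1/10})$.

For a light pair that is not close, let $z=\min(z_x,z_y)$. Since $\operatorname{Var}(Z_x+Z_y)\le3.98$ and $z$ is large,
$$\mathbb P(E_x\cap E_y)\le e^{-z^2/1.99}\le\bar\Phi(z)^{1.004}\le N^{-1/500}(g_x+g_y).$$
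These pairs contribute at most $2hN^{-1/500}$.

Altogether, $Q\le(4q/N)(v+C_qN^{-1/500})$. Substitute this and (2) into (3). The coefficient of $v$ is $q\delta+4q^3/N$, which is at most one. ∎

**Interpretation.** Correlation could hurt in two ways. Negative correlation could guarantee an acceptable long shot while keeping the sum of their success probabilities small. Positive correlation could make the picks of a batch redundant. The two steps rule out these effects to leading order.

### C.2. A backlog that attains the bound

Fix $b\ge4$ and set $\beta=b/(b-2)\le2$. Candidates have types $i=1,2,\dots$. Type 1 has the deterministic value $\ell+1$, and we set $g_1=1$. A candidate of type $i\ge2$ has value
$$\ell+s_i(Z-z_i),\qquad\text{where}\quad\bar\Phi(z_i)=g_i:=\frac2{i+2},\qquad s_i=\frac{i^b\varphi(z_i)}{g_i}.$$
Each candidate has its own independent standard normal $Z$. Higher types are less likely to be acceptable, but tend to win the comparison when they are.

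**Lemma 9.** *Take one candidate of each type $1,\dots,N$, and remove at most $q-1$ candidates other than type 1. Pick the maximizer of an independent prior sample among those remaining. For $N>q$, the pick is acceptable with probability at most*
$$\min\Big\{\beta\Big(\frac4N+\frac{C_q\log N}{N^2}\Big),\ 1-\frac{g_N}4\Big\}.$$
*For $q=1$ and all $N\ge1$, this probability is at most $4\beta/N$.*

*Proof.* Let $\tilde f_j$ be the sampled value of type $j$. For $j\ge2$ we have $z_j\ge0$, so the density of $\tilde f_j$ above $\ell$ is at most $\varphi(z_j)/s_j=g_jj^{-b}$. Since $g_j/(1-g_j)=2/j$,
$$\mathbb P(\tilde f_j\le\ell+y)\le1-g_j+yg_jj^{-b}\le(1-g_j)\exp(2yj^{-b-1}),\qquad y\ge0. \tag{4}$$

Let $Y_i$ have the law of $\tilde f_i-\ell$ given $\tilde f_i\ge\ell$. For $i\ge2$, log-concavity of $\bar\Phi$ gives $\mathbb P(Y_i>y)\le\exp(-yi^{-b})$. Also $Y_1=1$. In both cases,
$$\mathbb E\exp(2Y_ii^{-b}/b)\le\beta. \tag{5}$$

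Type 1 is present, so type $i$ is picked only if its sample is at least $\ell$ and at least that of every remaining type $j>i$. We have
$$\sum_{j>i}j^{-b-1}\le\frac{i^{-b}}b,\qquad\prod_{j=i+1}^N(1-g_j)=\frac{(i+1)(i+2)}{(N+1)(N+2)}.$$
Omitting a removed type increases this product by a factor of at most $1+2/i$. By (4) and (5),
$$\mathbb P(\text{type }i\text{ is picked})\le\beta g_i\,\frac{(i+1)(i+2)}{(N+1)(N+2)}\Big(1+\frac2i\Big)^{q-1}.$$
Multiply by $g_i$ and sum over $i$. The quantity $g_i^2(i+1)(i+2)$ equals $6$ for $i=1$ and is at most $4$ otherwise. This proves the first bound. For $q=1$ the sum is at most $\beta(4N+2)/((N+1)(N+2))\le4\beta/N$.

Finally, if $N>q$, some type $j\ge2$ remains. By (4), its sample exceeds $\ell+1$ with probability at least $g_j(1-j^{-b})\ge g_N/2$. The pick is then not of type 1, and is unacceptable with probability at least $1/2$. ∎

### C.3. Main result

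*Proof of Theorem 1(a).* The batch contains the maximizer over $U_t$ of each of its $q$ samples, since that maximizer is either picked by its own sample or has been picked already.

The event $\{S\ge t\}$ belongs to $\mathcal F_t$, and on it every acceptable point of the pool lies in $U_t$. Apply Lemma 8 to the posterior on $U_t$, with $N=N_t$ and $v=\mathbb P(\tau>t\mid\mathcal F_t)$. If $U_t$ is empty, then $v=1$ and the bound holds trivially for large enough $C_q$. With $u_t=\mathbb P(S>t)$, we get
$$u_t\le e^{-a_t}u_{t-1}+\mathbb P(\tau>t),\qquad a_t:=\frac{4q}{N_t}-C_qN_t^{-1-1/500}. \tag{6}$$
The differences $a_t-\alpha/t$ are absolutely summable. Unrolling (6) from $u_0=1$ gives
$$u_T\le CT^{-\alpha}\sum_{t=0}^T(t+1)^\alpha\,\mathbb P(\tau>t)\le CT^{-\alpha}\,\mathbb E[\tau^{1+\alpha}].\qquad∎$$

*Proof of Theorem 1(b).* The domain has one candidate of type 1 and $T$ candidates of each type $2,\dots,N_T$. The generator first proposes types $1,\dots,r$. In each later round it proposes fresh copies of the $q$ types just evaluated, together with the next $r-q$ types. It stops adding points after round $T$, or once type 1 has been evaluated.

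Up to round $\min(S,T)$, the backlog therefore holds exactly one candidate of each type $1,\dots,N_t$. By independence, their posterior equals their prior. Lemma 9 applies to every pick, conditionally on the earlier picks and their failure.

Use the lemma's second bound for a constant number of initial rounds and its first bound afterwards. Since $N_t\ge(r-q)t$ and the second-order terms are summable,
$$\mathbb P(S>t)\ge c\,t^{-\beta\alpha}\qquad(1\le t\le T),$$
with $c$ independent of $b$. Taking $b=4+\log T$ gives $t^{-(\beta-1)\alpha}\ge e^{-2\alpha}$. ∎

### C.4. Implications

*Proof of Corollary 2.* (a) Sum the bounds of Theorem 1 over $t$, and note that $\alpha>1$ exactly when $r<5q$.

(b) For $q=1$ we have $r\le N_t\le rt$. Thus (6) gives
$$\mathbb P(S>T)\le\exp\Big(-\frac{4-o(1)}r\sum_{t\le T}\frac1t\Big).$$
The construction above with $b=r$ gives
$$\mathbb P(S>T)\ge\prod_{t\le T}\Big(1-\frac{4\beta}{(r-1)t}\Big).$$
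At $T=\lfloor e^{ur}\rfloor$, both bounds tend to $e^{-4u}$.

(c) Let $T=\lfloor(cL/2)^{1/\alpha}\rfloor$, with $c$ from Theorem 1. We may assume $T\ge1$. Take $L$ independent copies of the instance in Theorem 1(b). In copy $j$, replace $f$ by $j+\varepsilon(f-\ell)$, with $0<\varepsilon<1$. The generator starts copy $j$ when $j$ becomes the lowest level not yet attained. The type 1 point of the current copy has the largest posterior mean, which proves the first claim.

As $\varepsilon\to0$, with probability tending to one, all true values of copy $j$ and all its sampled values in the first $T$ rounds lie within $1/4$ of $j$, for every $j$. On this event, no level is skipped, and earlier copies do not affect the time needed to attain the current level. Up to an error $o(1)$, attaining level $L$ by round $T$ therefore requires $L$ independent copies of $S$ all to be at most $T$. This has probability at most $(1-cT^{-\alpha})^L\le e^{-2}$. ∎

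## D. Proofs of the additional results

### D.1. Effect of the kernel

*Proof of Proposition 3.* After rescaling, either kernel has the form $\kappa(\|x-x'\|)$ with $\kappa(u)=1-u^2/2+o(u^2)$. Let $G_\varepsilon(x)=(f(\varepsilon x)-f(0))/\varepsilon$. As $\varepsilon\to0$,
$$\operatorname{Cov}(G_\varepsilon(x),G_\varepsilon(x'))\to\langle x,x'\rangle,\qquad\operatorname{Cov}(G_\varepsilon(x),f(0))\to0.$$
Take orthonormal vectors $e_0$ and $e_y$, one for each candidate $y$ in Theorem 1(b). Use the warm start $f(0)=0$ and $f(-\varepsilon e_0)=-\varepsilon$, and the level $\varepsilon$. Place type 1 at $2\varepsilon e_0$, and place a candidate $y$ of type $i\ge2$ at
$$\varepsilon\big((1-s_iz_i)e_0+s_ie_y\big).$$
Given the warm start, the mean and covariance of $f/\varepsilon$ on these points converge to those of the instance in Theorem 1(b) with $\ell=1$.

Consider the event that $S>T$ and type 1 is not picked in the first $T$ rounds. Its probability is a finite sum, over sequences of picks, of Gaussian integrals of products of selection probabilities. In the limit, the evaluated points have nonsingular covariance and ties have probability zero. The densities and selection probabilities therefore converge, and so does each integral. The limit is at least $cT^{-\alpha}$. Since $\mathbb P(\tau=1)\to1$, a small enough $\varepsilon$ proves the claim. ∎

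### D.2. Effect of the Gaussian posterior

*Proof of Theorem 4.* On $\{S\ge t\}$, the best point of $U_t$ is acceptable. If its posterior law is $w$, it is picked with probability $\sum_xw_x^2\ge1/N_t$. This gives the upper bound.

*Prior.* For the lower bound, choose an integer $m$ such that $\kappa:=(r-1)m-1$ satisfies $\gamma\kappa>m$. We may assume that $T$ is large.

Start with $r$ roots. One root, chosen uniformly, has value $1$. For $k=1,\dots,T$, give each point $d$ created before step $k$ a block $B(k,d)$ of $rm$ new children. If $d$ is acceptable, one uniformly chosen child in this block has value $2-1/(k+1)$. All other values are zero.

*Generator.* Round 1 proposes the roots. Later rounds are grouped into epochs. Before success, each epoch starts with a *live set* $A$ of unevaluated points satisfying three properties:

- The best point of the pool, called the *leader*, is uniform on $A$ under the posterior.
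- The acceptable points of the pool are the leader and its ancestors.
- No member of $A$ is an ancestor of another.

These hold after a failure in round 1, with $|A|=r-1$.

In epoch $k$, let $n=|A|$. With probability $rm/(n-1+rm)$, the generator takes $d$ to be the leader. Otherwise it takes a uniformly chosen other member of $A$. It proposes $B=B(k,d)$ in a fixed order over $m$ rounds. If $d$ is evaluated and fails, the epoch is *aborted*, and the next one begins. No points are added after epoch $T$.

*Posterior.* The proposals reveal $d$. Let $\Lambda$ be the best point of the old pool together with $B$. Each possible pair $(d,\Lambda)$ has probability $1/(n(n-1+rm))$. Given $d$, the point $\Lambda$ is therefore uniform on $A'=(A\setminus\{d\})\cup B$.

Thompson sampling draws a uniform member of $A'$. It evaluates that member if it has been proposed, and evaluates $d$ otherwise. A failure at a member of $A'$ deletes that member. A failure at $d$ deletes $B$. Both preserve uniformity, and what remains of $A'$ at the end of the epoch is the next live set.

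*Survival.* During the epoch $|A'|\ge n$. Each round picks $d$ with probability at most $rm/n$, and succeeds with probability at most $1/n+(rm/n)^2$. The epoch therefore succeeds with probability at most $m/n+O(n^{-2})$ and is aborted with probability $O(1/n)$.

The next live set has size $n'\in[n-m,n-1]$ after an abort, and $n'=n+\kappa$ otherwise. Hence
$$\mathbb E\big[(n')^\gamma\,\mathbf 1\{\text{no success}\}\big]\ge n^\gamma\Big(1+\frac{\gamma\kappa-m}n-O(n^{-2})\Big)\ge n^\gamma$$
for $n\ge n_0$, where $n_0$ depends only on $r$ and $\gamma$.

Every epoch has positive probability of neither succeeding nor aborting. With a positive probability independent of $T$, the run thus reaches a fixed size $n_1$ with $n_1^\gamma\ge2n_0^\gamma$. From there, stop at success, when $n<n_0$, when $n\ge rT$, or after epoch $T$. In the last two cases at least $T$ rounds have passed without success. Optional stopping gives
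$$2n_0^\gamma\le n_0^\gamma+(rT+\kappa)^\gamma\,\mathbb P(S>T\mid n_1\text{ is reached}).\qquad∎$$

### D.3. Effect of adaptivity and margin

*Proof of Theorem 5(a).* Let $a=r^{1/8}$ and $\zeta(u)=\bar\Phi^{-1}(a^{-u})$. For large $r$, the Mills ratio bounds give $\zeta'(u)\asymp\sqrt{(\log a)/u}$ uniformly over $u\ge1$. For $j\ge3$ and $D\ge4$,
$$\sqrt{j+3D}-\sqrt j\le\frac{3D}{\sqrt{j+3D}}\le24\big(\sqrt{j+D/2}-\sqrt{j+1}\big).$$
Hence there is an absolute constant $M\ge e$ such that
$$\zeta(j+3D)-\zeta(j)\le M\big(\zeta(j+D/2)-\zeta(j+1)\big). \tag{7}$$
Set $J=\lfloor\log(1/\Delta)/\log M\rfloor$. For small enough $c$ we have $6\le J\le a$. Let $T=\lfloor a^{J-3}\rfloor$.

*Instance.* Points of class $j\in\{3,\dots,J\}$ have independent values $\ell+M^{j-J}(Z-\zeta(j))$, and so are acceptable with probability $a^{-j}$. Points of a further *sure* class have value $\ell+\Delta$. A proposal comes from the sure class with probability $1/2$, and otherwise from a uniformly chosen class $j$. It is uniform within its class. Take the classes so large that a repeated proposal within $T$ rounds has probability $o(1)$ as $r\to\infty$.

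By a Chernoff bound, each class $j$ receives at least $a^7t/4$ proposals by round $t$, for every $t$, except with probability $a\sum_te^{-a^7t/16}=o(1)$. Condition on a proposal sequence with this property and no repeats. In round $t=a^u\le T$, each class $j$ then has between $a^{u+6}$ and $a^{u+8}$ points in the backlog.

*Success in round $t$.* Classes with $j\ge u+2$ together contribute at most $a^{-2}/t$ to the success probability.

For $j<u+2$, class $j+1$ exists. Put $D=u+6-j>4$. The largest sampled $Z$ in class $j+1$ exceeds $\zeta(j+D/2)$, except with probability $\exp(-a^{D/2})\le a^{-D}$. The largest in class $j$ is at most $\zeta(j+3D)$, except with probability $a^{2-2D}\le a^{-D}$. By (7), class $j$ is picked with probability at most $2a^{-D}$. It contributes at most $2a^{-D-j}=2a^{-6}/t$.

For large $r$, $M^{3-J}(\zeta(4)-\zeta(3))>\Delta$. A sure point is therefore picked only if every sampled $Z$ in class 3 is at most $\zeta(4)$. This has probability at most $e^{-a^2t}\le a^{-2}/t$.

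The total is at most $4a^{-2}/t$. Its sum over $t\le T$ is at most $4a^{-2}(1+a\log a)=o(1)$. Thus $S>a^{J-3}\ge r^{c\log(1/\Delta)}$ with probability $1-o(1)$. ∎

*Proof of Theorem 5(b).* Fix $t\le T$ and work on $\{S\ge t\}$. Let $w$ be the posterior law of the best point of $U_t$. Each $x\in U_t$ has value at least $\ell+\Delta$ with posterior probability at least $w_x$. Points with $w_x\ge1/(2rT)$ carry at least half the mass of $w$.

Let $z=\bar\Phi^{-1}(1/(2rT))$. Posterior variances are at most one, so each of these points is acceptable with probability at least
$$\bar\Phi(z-\Delta)\ge e^{\Delta z-1/2}\,\bar\Phi(z).$$
Consequently,
$$\mathbb P(S>T)\le\exp\Big(-\frac{e^{\Delta z-1/2}}{4r}\Big).$$
This is at most $1/e$ once $\Delta z\ge\frac12+\log(4r)$. The claim follows from $z\asymp\sqrt{\log(rT)}$. ∎

### D.4. Effect of noise

*Proof of Proposition 6.* Let $x^*$ be the best point of $U_t$, and set $p_x=\mathbb P(S\ge t,\ x^*=x\mid\mathcal F_t)$. Thompson sampling picks $x$ with probability at least $p_x$, and $x^*$ is acceptable on $\{S\ge t\}$. By Cauchy–Schwarz and Jensen's inequality,
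$$\mathbb P(S=t)\ge\mathbb E\sum_xp_x^2\ge\frac{\mathbb P(S\ge t)^2}{rt}.$$
Hence $u_t=\mathbb P(S>t)$ satisfies $1/u_t\ge1/u_{t-1}+1/(rt)$, which gives $u_T\le r/\log T$.

For the lower bound, use the types of Appendix C.2 with $b=4$. The generator keeps in the backlog one candidate of each type $1,\dots,(r-1)t$, together with one *decoy*. It does so by replacing the evaluated point and adding $r-1$ types. All decoys share the same value $\ell+K(Z+z)$, where
$$\bar\Phi(z)=p:=\frac{r-1}{16(1+\log T)}.$$

Shrink $f-\ell$ by a factor tending to zero. The observations become uninformative, so the law of the first $T$ rounds converges to that of a run in which every sample is drawn from the prior. Then let $K\to\infty$. In this limit, each round picks the decoy except when its sampled value is below $\ell$, which has probability $p$.

Condition on the true decoy value being below $\ell$, an event of probability $p$. By Lemma 9, round $t$ then gives the first success with probability at most $8p/((r-1)t)$. These probabilities sum to at most $1/2$ over $t\le T$. The supremum of $\mathbb P(S>T)$ is therefore at least $p/2$. ∎
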